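\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Worst-Case Noise in the Doubly Sparse Spiked Wigner Model:\\
Thresholds from the Arithmetic of the Spike}
\author{Claude}
\date{Autonomous unpublished manuscript}

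\begin{document}
\maketitle

\begin{abstract}
In the doubly sparse spiked Wigner model, the spike has about $np$ nonzero
coordinates and a random fraction $1-q$ of the matrix entries is noiseless.
Dumitriu, Flynn, and Wang showed that, for a Rademacher spike and
\emph{continuous} noise, $1-q\gg(np)^{-2}$ suffices for distinguishability and
$1-q\approx\log(np)/np$ for exact recovery. We determine how much of this survives
without continuity, for every symmetric prior with finitely many atoms. The answer
depends on the rational linear relations among the atoms. If the atoms span a space
of dimension $r$ over the rationals and $p\gg1/\log n$, the worst-case threshold for
exact recovery has order $\sqrt{\log n/np}$ for $r=1$, $\log^2n/np$ for $r=2$, and
$\log n/np$ for $r\ge3$. We find the sharp constant in each case and attain it with
a polynomial-time algorithm that does not know the noise law. If the pairwise
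products of the atoms span a space of dimension $s$, the density $p$ is fixed, and
the signal-to-noise ratio is below an explicit constant, the worst-case threshold
for distinguishability has order $n^{-s/2}$ for $s\le3$, $n^{-2}\log n$ for $s=4$,
and $n^{-2}$ for $s\ge5$. The lower bounds use explicit sub-Gaussian noise. The
critical dimensions are those of recurrence and of intersections of random walks.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Random Matrix Model}
A spiked Wigner matrix is a rank-one signal added to a symmetric matrix of
independent noise. \citet{DFWa,DFWb} studied a version in which both terms are
sparse:
\begin{align}\label{model}
X=\frac{\theta}{np}vv^T+\frac1{\sqrt{nq}}W\odot A~.
\end{align}
Each coordinate of $v$ is nonzero with probability $p$, the Bernoulli$(q)$ mask $A$
selects the entries that receive the noise $W$, and the signal-to-noise ratio
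$\theta$ is a constant. One would like to \emph{distinguish} $X$ from pure noise and
to \emph{recover} $v$.

\subsection{The Spectral Approach and Impossibility}
\paragraph{BBP.} For a unit-variance prior, the top eigenvalue detects the spike when
$\theta>1$. This transition goes back to \citet{BBP}, and \citet{DFWa} proved it for
\eqref{model} with sub-Gaussian noise, $np\to\infty$, and $nq\gg\log n$. The top
eigenvector then correlates with $v$ but does not determine it.

\paragraph{Impossibility.} For Gaussian noise with $q=1$, second moment arguments
show that no test succeeds when $p$ is fixed and $\theta$ is small
\citep{Perry,Banks}, and \citet{EKJ} located the exact critical value of $\theta$.
\citet{Perry} also treated noise with a smooth density. None of these results covers
$q<1$, where the noise has an atom at zero.

\subsection{Beyond Continuous Noise}
\citet{DFWb} gave two kinds of algorithms that work for every $\theta>0$. Their
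thresholding algorithms allow any sub-Gaussian noise but need a sparse spike; in
particular, Quadratic Thresholding needs $p\lesssim1/\log n$. Their Identical Search
covers denser Rademacher spikes by looking for entries exactly equal to
$\pm\theta/np$. It distinguishes when $1-q\gg(np)^{-2}$ and recovers exactly when
$1-q\ge(\log(np)+\omega(1))/np$. However, it needs $W$ to be continuous, so that such
an entry is certainly noiseless. For $p\gg1/\log n$, all their guarantees below the
spectral threshold, and all their guarantees of exact recovery, rest on this
hypothesis. This leads to our question:
\begin{center}
\textit{How many noiseless entries are needed when the noise is allowed to have atoms?}
\end{center}

\paragraph{Our Contribution.} We answer the question with matching lower and upper
bounds. For a Rademacher spike with $p=1$ and $\theta<1$, the threshold for
distinguishing rises from $n^{-2}$ to $n^{-1/2}$, even for noise whose entries
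converge to Gaussians in total variation. The threshold for exact recovery rises from
$\log n/n$ to $\sqrt{2\log n/n}$.

\citet{DFWb} conjecture that the Rademacher prior can be replaced by any centered
atomic prior. We treat all symmetric priors with finite support and find that, without
continuity, they behave very differently from one another. To hide its atom at zero,
the noise must put comparable mass at the points reached from zero by adding signal
values, then at the points reached from those, and so on. These points form a copy of
$\Z^d$ inside $\R$, where $d$ is a rational dimension determined by the prior. The
atom can be spread out effectively only in low dimension. Recovery is governed by
first differences of the noise law on this lattice, for which the critical dimension
is $2$. Distinguishing is governed by second differences, for which it is $4$.

\paragraph{Related Works on Worst-Case Noise.} Least favorable noise laws originate
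with \citet{Huber}. The closest work is \citet{dOrsi21}, who estimate a low-rank matrix
in Frobenius norm under symmetric noise that is small on only a fraction of the
entries; see also \citet{dOrsi23}. For rank one they show that a fraction of order
$n^{-1/2}$ is necessary and sufficient, in the worst case over both signal and noise.
The square-root scale in our case $r=1$, and the use of two-sided geometric noise on a
lattice to obtain it, are anticipated there. That work does not address the
dependence on the prior, the thresholds for testing, or the constants for exact
recovery.

Our recovery proofs use the standard framework for block models: a single-coordinate
flipping argument for the lower bound \citep{ABH}, and spectral clustering followed by
coordinatewise tests for the upper bound \citep{LR,AS}. Existing algorithms for unknown
edge laws assume a finite label set or regular densities \citep{YP,XJL}, and we have
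neither. We instead build the tests from a Green's function. The inequality behind
them, \eqref{eq:DV}, is an instance of the test function method of \citet{DV}.

\subsection{Notation}
Limits are taken as $n\to\infty$, and w.h.p.\ means with probability $1-o(1)$. We write
$x\ll y$, $x\asymp y$, and $x\sim y$ when $x/y$ tends to $0$, stays between positive
constants, and tends to $1$. The constants $c,C>0$ may change between lines. They may
depend on the prior, $\theta$, the slack $\eta$ below, and $p$ when $p$ is fixed, but
never on $n$ or the noise law. For a countably supported $f:\R\to\R$, let
$\|f\|^2=\sum_xf(x)^2$ and
\[
\nabla_tf(x)=f(x+t)-f(x),\qquad \Delta_tf(x)=f(x+t)+f(x-t)-2f(x)~.
\]
For vectors $\|\cdot\|$ is the Euclidean norm, and for matrices it is the operator norm.

\section{Model Setup}

\subsection{The Spike}
\begin{assumption}[Symmetric Atomic Spike]\label{as:spike}
Let $\mu_1$ be a fixed symmetric law with finite support $\cA\subset\R\setminus\{0\}$.
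Independently for each $i$, the coordinate $v_i$ is drawn from $\mu_1$ with probability
$p$ and equals $0$ otherwise.
\end{assumption}
This assumption is in force throughout. Let $\cA_0$ be the support of $v_1$, let
$k=|\cA_0|$, and let $\mu_2$ be the law of $v_1v_2$. Put
$\cS=\{ab:a,b\in\cA\}\cup\{0\}$. Viewing $\R$ as a vector space over the rationals, define
\[
r=\dim\operatorname{span}\cA,\qquad s=\dim\operatorname{span}\cS~.
\]
The additive group generated by $\cA$ is isomorphic to $\Z^r$, so $\mu_1$ is the step law
of a random walk on $\Z^r$. Let $\Sigma$ be the covariance matrix of one step in these
coordinates. Its determinant does not depend on the choice of basis. For $r\ge3$, let
$g_0<\infty$ be the expected number of visits of this walk to its starting point,
including the visit at time zero.

\subsection{The Noise}
The mask $A$ is symmetric with independent Bernoulli$(q)$ entries on and above the
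diagonal, where $q\in(0,1]$. The objects $v,W,A$ are independent. Our algorithms use only
the first assumption below, while our lower bounds hold under the second.

\begin{assumption}[Arbitrary Noise]\label{as:any}
$W$ is symmetric with independent entries on and above the diagonal. The off-diagonal
entries have a common law, which may depend on $n$.
\end{assumption}

\begin{assumption}[Sub-Gaussian Noise]\label{as:subg}
In addition, the entries are symmetric about zero, $\E W_{ij}^2=1$ for $i\ne j$,
$\E W_{ii}^2=2$, and the sub-Gaussian norms of the entries are bounded uniformly in $n$.
\end{assumption}
Noise satisfying Assumption \ref{as:subg} belongs to the sub-Gaussian class of \citet{DFWb}.

\subsection{The Model}
It is convenient to rescale \eqref{model}. With $K=np$ and $\sigma=p\sqrt n/\theta$, put
\[
Z=\frac{K}{\theta}X=vv^T+N,\qquad N=\frac{\sigma}{\sqrt q}\,W\odot A~.
\]
Let $\nu$ be the law of $N_{12}$, let $\nu_t$ be the law of $t+N_{12}$, and write $\nu(x)$
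for the mass at $x$. The mask forces $\nu(0)\ge1-q$.

\subsection{The Tasks}
Let $\PP$ be the planted law of $X$, and let $\QQ$ be its law with the spike term removed.

\paragraph{Distinguishability.} A test distinguishes if its error probabilities under
$\PP$ and $\QQ$ both tend to zero. No test does so if $\PP$ is \emph{contiguous} to $\QQ$,
meaning that $\QQ(E_n)\to0$ implies $\PP(E_n)\to0$.

\paragraph{Recovery.} An estimator $\widehat v$ achieves exact recovery if
$\widehat v\in\{v,-v\}$ w.h.p.

\section{Main Results}

\subsection{Distinguishability}
Let $\varsigma>0$ be the least number such that $\E e^{xv_1v_2}\le e^{\varsigma^2x^2/2}$
for all $x\in\R$. Define
\[
\theta_0=\frac p\varsigma,\qquad
\eps_D=\begin{cases}n^{-s/2}&s\le3,\\ n^{-2}\log n&s=4,\\ n^{-2}&s\ge5.\end{cases}
\]

\begin{theorem}[Worst-Case Distinguishability]\label{thm:dist}
Fix $p\in(0,1]$ and $\theta>0$.
\begin{enumerate}[label=(\alph*)]
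\item If $1-q\ll\eps_D$ and $\theta<\theta_0$, there is noise satisfying Assumption
\ref{as:subg} for which $\PP$ is contiguous to $\QQ$. Moreover, the law of $W_{12}$
converges to $\mathcal N(0,1)$ in total variation.
\item If $1-q\gg\eps_D$, then for every noise satisfying Assumption \ref{as:any},
Algorithm \ref{alg:dist} distinguishes.
\end{enumerate}
\end{theorem}

\begin{remark}
Normalize $\mu_1$ to have variance one, and suppose $\max_{a\in\cA}a^2\le\sqrt3\,p$. Then
$\E(v_1v_2)^{2j}\le3^{j-1}p^{2j}\le(2j-1)!!\,p^{2j}$, so $\varsigma=p$ and $\theta_0=1$.
In this case part (a) covers the whole range below the spectral threshold. For other
priors $\theta_0$ is positive, but we do not claim that it is optimal.
\end{remark}

\subsection{Recovery}
Define
\[
\eps_R=\sqrt{\frac{2\log n}{\Sigma\, np}}\quad(r=1),\qquad
\eps_R=\frac{\log^2n}{2\pi\sqrt{\det\Sigma}\;np}\quad(r=2),\qquad
\eps_R=\frac{g_0\log n}{np}\quad(r\ge3)~.
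\]

\begin{theorem}[Sharp Threshold for Exact Recovery]\label{thm:rec}
Fix $\theta>0$ and $\eta\in(0,1)$. Suppose that $p\in(0,1]$ is fixed or that
$1/\log n\ll p\ll1$.
\begin{enumerate}[label=(\alph*)]
\item If $1-q\le(1-\eta)\eps_R$, there is noise satisfying Assumption \ref{as:subg} for
which every estimator, even one that knows the noise law, has
$\PP(\widehat v\in\{v,-v\})\to0$.
\item If $1-q\ge(1+\eta)\eps_R$, Algorithm \ref{alg:rec} achieves exact recovery for every
noise satisfying Assumption \ref{as:any}. It runs in polynomial time and uses neither $q$
nor the law of $W$.
\end{enumerate}
\end{theorem}
As for Identical Search, running time counts exact operations and comparisons of real
numbers.

\begin{remark}
The range of $p$ in part (a) cannot be extended to $p\le c/\log n$. There, for
$q\ge1/2$, Quadratic Thresholding recovers a Rademacher spike under all sub-Gaussian noise
with a given norm bound \citep{DFWb}.
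\end{remark}

\subsection{Interpretation of Main Results: Comparing Spike Priors}
Table \ref{tab} gives an example of each regime. After normalization, each of these priors
has $\theta_0=1$ by the first remark above.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcccc}
\toprule
Noise&Atoms&$r$&$s$&Distinguishability&Exact recovery\\
\midrule
continuous&$\pm1$&1&1&$n^{-2}$&$\log n/n$\\
\midrule
worst case&$\pm1$&1&1&$n^{-1/2}$&$\sqrt{2\log n/n}$\\
&$\pm1,\pm\sqrt2$&2&2&$n^{-1}$&$\log^2n/(\pi n)$\\
&$\pm1,\pm2^{1/3}$&2&3&$n^{-3/2}$&$\log^2n/(\pi n)$\\
&$\pm1,\pm\sqrt2,\pm\sqrt3$&3&4&$n^{-2}\log n$&$(1.516\ldots)\log n/n$\\
&$\pm1,\pm2^{1/5},\pm2^{2/5}$&3&5&$n^{-2}$&$(1.516\ldots)\log n/n$\\
\bottomrule
\end{tabular}
\caption{Critical values of $1-q$ for $p=1$ and a uniform prior on the listed atoms. The
first row is the guarantee for Identical Search. The number $1.516\ldots$ is $g_0$ for
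simple random walk on $\Z^3$ \citep{Watson}.}\label{tab}
\end{table}

The scale $\log n/np$ of Identical Search survives arbitrary noise exactly when the walk
with step law $\mu_1$ is transient, and the loss is then the factor $g_0$. The scale
$n^{-2}$ survives exactly when two independent walks with step law $\mu_2$ have a finite
expected number of intersections.

The hard noise laws depend on $n$. This is unavoidable already for a Rademacher spike. If
$W_{12}$ has a fixed continuous law, Identical Search applies. If it has a fixed law with
an atom, then $\nu$ has an atom of mass bounded below, and the proofs in Section
\ref{sec:alg} apply with that atom in place of the atom at zero.

\section{Random Walk Regimes}
Let $\mu\in\{\mu_1,\mu_2\}$, and let $\Gamma\cong\Z^d$ be the subgroup of $\R$ generated
by its support. Thus $d=r$ or $d=s$, respectively. Put $Pf(x)=\sum_t\mu(t)f(x+t)$. For
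$\lambda>0$, define
\[
G_\lambda(x)=\sum_{\ell\ge0}\frac{\mu^{*\ell}(x)}{(1+\lambda)^{\ell+1}},\qquad
g_\lambda=G_\lambda(0),\qquad B_\lambda=\|G_\lambda\|^2,\qquad
\phi_\lambda=\frac{G_\lambda}{g_\lambda}~.
\]
The Green's function $G_\lambda$ is even and vanishes off $\Gamma$. On all of $\R$,
\begin{align}\label{eq:green}
PG_\lambda-G_\lambda=\lambda G_\lambda-\one_{\{0\}}~.
\end{align}
Let $\cE(f)=\frac12\sum_t\mu(t)\|\nabla_tf\|^2=\langle f,f-Pf\rangle$ be the Dirichlet form.
By \eqref{eq:green},
\begin{align}\label{eq:energy}
\cE(\phi_\lambda)=\frac1{g_\lambda}\left(1-\frac{\lambda B_\lambda}{g_\lambda}\right),
\qquad\|\phi_\lambda\|^2=\frac{B_\lambda}{g_\lambda^2}~.
\end{align}
The following estimates are classical \citep[see][]{Lawler}. Section \ref{app:green} gives
the short proof.

\begin{lemma}\label{lem:green}
We have $0\le\phi_\lambda\le1$. Let $\Sigma$ be the covariance of $\mu$ on $\Z^d$. As
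$\lambda\to0$,
\[
g_\lambda\sim\begin{cases}(2\Sigma\lambda)^{-1/2}&d=1,\\[2pt]
\dfrac{\log(1/\lambda)}{2\pi\sqrt{\det\Sigma}}&d=2,\\[6pt] g_0&d\ge3,\end{cases}
\qquad
B_\lambda\asymp\begin{cases}\lambda^{d/2-2}&d\le3,\\ \log(1/\lambda)&d=4,\\ 1&d\ge5,\end{cases}
\qquad
\frac{\lambda B_\lambda}{g_\lambda}\to\begin{cases}1/2&d=1,\\0&d\ge2.\end{cases}
\]
\end{lemma}
For $\mu=\mu_2$, the lemma gives $\eps_D\asymp B_{1/n}/n^2$. For $\mu=\mu_1$, put
$\lambda_*=\log n/K$. In the setting of Theorem \ref{thm:rec} we have
$\log(1/\lambda_*)\sim\log n$, so
\begin{align}\label{eq:epsR}
\eps_R\sim2\lambda_*g_{\lambda_*}\quad(r=1),\qquad
\eps_R\sim\lambda_*g_{\lambda_*}\quad(r\ge2)~.
\end{align}

\section{Least Favorable Noise}

\subsection{The Construction}
Both lower bounds surround the atom at zero with further atoms, and then add a Gaussian
component to obtain the required variance.

\begin{lemma}\label{lem:noise}
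Let $h:\R\to[0,\infty)$ be even and countably supported in $[-C\sigma,C\sigma]$. Suppose
\[
h(0)\ge1-q,\qquad w:=\sum_xh(x)\le1-c,\qquad \sum_xx^2h(x)\le(1-c)\sigma^2~.
\]
Then there are $\tau,\tau_*\asymp\sigma$ and a matrix $W$ satisfying Assumption
\ref{as:subg} such that
\[
\nu=h+(1-w)\mathcal N(0,\tau^2)
\]
and $N_{ii}$ has law $h+(1-w)\mathcal N(0,\tau_*^2)$. If $w\to0$, then $\tau\sim\sigma$ and
$W_{12}$ converges to $\mathcal N(0,1)$ in total variation.
\end{lemma}

\begin{proof}
Choose $\tau$ and $\tau_*$ so that the two laws have variances $\sigma^2$ and $2\sigma^2$.
The hypotheses give $\tau,\tau_*\asymp\sigma$. Since $h(0)\ge1-q$, the measure
$(\nu-(1-q)\delta_0)/q$ is a symmetric probability law with variance $\sigma^2/q$. Draw
$N'$ from it and set $W_{12}=\sqrt qN'/\sigma$. Then $\E W_{12}^2=1$, and $N_{12}=A_{12}N'$
has law $\nu$. The law of $W_{12}$ is a mixture of a law on $[-C,C]$ and a centered Gaussian
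of bounded variance, so its sub-Gaussian norm is bounded. The diagonal is handled in the
same way. If $w\to0$, then $q\ge1-w\to1$ and $\sum_xx^2h(x)=o(\sigma^2)$, which gives the
last claim.
\end{proof}

\subsection{Distinguishability Lower Bound Proof}
In this subsection $\Gamma\cong\Z^s$ is generated by $\cS$, and $\sigma\asymp\sqrt n$.

\begin{lemma}\label{lem:bump}
There is an even function $u:\Gamma\to[0,1]$ with $u(0)=1$, finitely supported in
$[-C\sqrt n,C\sqrt n]$, such that for all $t\in\cS$,
\[
\eps_D\sum_xu^4\le C,\qquad \eps_D\sum_x(\nabla_tu)^2\le\frac Cn,\qquad
\eps_D\sum_x\left[(\Delta_tu)^2+(\nabla_tu)^4\right]\le\frac C{n^2}~.
\]
\end{lemma}

\begin{proof}
Let $\|x\|$ be the Euclidean norm of $x\in\Gamma$ in the coordinates of $\Z^s$, so that
$|x|\le C\|x\|$. Fix a smooth $\zeta:\R\to[0,1]$ with $\zeta(0)=1$ and $\zeta=0$ on
$[1,\infty)$.

For $s\le3$, take $u(x)=\zeta(\|x\|^2/n)$. Each sum has $O(n^{s/2})$ nonzero terms, while
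$|\nabla_tu|\le Cn^{-1/2}$ and $|\Delta_tu|\le C/n$.

For $s=4$, take $u(x)=\zeta\bigl(2\log(1+\|x\|^2)/\log n\bigr)$. This vanishes for
$\|x\|\ge n^{1/4}$, and
\[
|\nabla_tu(x)|\le\frac{C}{(1+\|x\|)\log n},\qquad
|\Delta_tu(x)|\le\frac{C}{(1+\|x\|)^2\log n}~.
\]
The three sums are therefore $O(n)$, $O(\sqrt n)$, and $O(1/\log n)$.

For $s\ge5$, take $u=\one_{\{0\}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}(a)]
Put $\eps=1-q$ and $h=\eps u^4$. Since $\eps\ll\eps_D$, the mass $w$ of $h$ tends to zero,
and Lemma \ref{lem:noise} provides the noise. The laws $\nu_t$ are not absolutely
continuous with respect to $\nu$, so we compute the second moment against a slightly
different null.

\emph{Step 1: Shifts of $h$.} For $t\in\cS$, let $h_t=h(\cdot-t)$ and
\[
m=\frac1{|\cS|}\sum_{t\in\cS}h_t,\qquad h_t^-=\frac{h_t-h_{-t}}2,\qquad
h_t^+=\frac{h_t+h_{-t}}2-h~.
\]
Since $\cS$ is symmetric and contains $0$, these functions vanish wherever $m$ does. Write
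$\langle f,f'\rangle_m=\sum_{x:m(x)>0}f(x)f'(x)/m(x)$.

Fix $x$ and let $M=\max\{u(x),u(x+t),u(x-t)\}$, so that $m(x)\ge\eps M^4/|\cS|$. For
$y,z\in[0,M]$ we have $|y^4-z^4|\le4M^3|y-z|$ and $|y^4-z^4-4z^3(y-z)|\le6M^2(y-z)^2$. As
$M\le1$, it follows that at $x$,
\[
|h_t^-|\le C\eps M^2\bigl(|\nabla_tu|+|\nabla_{-t}u|\bigr),\qquad
|h_t^+|\le C\eps M^2\bigl(|\Delta_tu|+(\nabla_tu)^2+(\nabla_{-t}u)^2\bigr)~.
\]
Square, divide by $m(x)$, and sum. Lemma \ref{lem:bump} and the identity
$m-h=|\cS|^{-1}\sum_th_t^+$ give
\begin{align}\label{eq:shift}
\|h_t^-\|_m^2=o(n^{-1}),\qquad\|h_t^+\|_m^2=o(n^{-2}),\qquad\|h-m\|_m^2=o(n^{-2})~.
\end{align}

\emph{Step 2: Changing the null.} Obtain $\QQ'$ from $\QQ$ by replacing $h$ with $m$ in the
law of every entry of $N$. By \eqref{eq:shift},
\[
1+\chi^2(\QQ\,\|\,\QQ')=\bigl(1+\|h-m\|_m^2\bigr)^{n(n+1)/2}\to1~.
\]
Hence the total variation distance between $\QQ$ and $\QQ'$ tends to zero. By
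Cauchy--Schwarz, it now suffices to show that $\E_{\QQ'}(d\PP/d\QQ')^2$ is bounded.

\emph{Step 3: The second moment.} Let $\nu'=m+(1-w)\mathcal N(0,\tau^2)$. In the
decomposition $h_t-m=h_t^-+(h_t^++h-m)$, the first term is odd in $x$ and the second is
even. Since $m$ is even, odd and even functions are orthogonal for
$\langle\cdot,\cdot\rangle_m$. Both $h_t$ and $m$ have mass $w$. Thus, for $t,t'\in\cS$,
\begin{align*}
\int\frac{d\nu_t}{d\nu'}\frac{d\nu_{t'}}{d\nu'}\,d\nu'
&=w+\langle h_t-m,h_{t'}-m\rangle_m+(1-w)e^{tt'/\tau^2}\\
&=1+(1-w)\frac{tt'}{\tau^2}+\langle h_t^-,h_{t'}^-\rangle_m+O(n^{-2})~.
\end{align*}
The corresponding integral for a diagonal entry is $1+O(1/n)$. Let $v'$ be an independent
copy of $v$. We multiply over entries and use $1+x\le e^x$ together with
$\sum_{i<j}v_iv_i'v_jv_j'\le\langle v,v'\rangle^2/2$. This gives
\begin{align}\label{eq:second}
\E_{\QQ'}\left(\frac{d\PP}{d\QQ'}\right)^2\le
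C\,\E\exp\left(\frac{\langle v,v'\rangle^2}{2\tau^2}+R\right),\qquad
R=\sum_{i<j}\bigl\langle h^-_{v_iv_j},h^-_{v_i'v_j'}\bigr\rangle_m~.
\end{align}
Since $n\varsigma^2/\tau^2\to(\theta/\theta_0)^2<1$, we can fix $y>1$ with
$\limsup yn\varsigma^2/\tau^2<1$. For an independent standard Gaussian $\xi$,
\[
\E\exp\left(\frac{y\langle v,v'\rangle^2}{2\tau^2}\right)
=\E\exp\left(\frac{\sqrt y\,\xi\langle v,v'\rangle}\tau\right)
\le\E\exp\left(\frac{yn\varsigma^2\xi^2}{2\tau^2}\right)=O(1)~.
\]
To bound $R$, condition on the absolute values of the coordinates of $v$ and $v'$. The prior
is symmetric and $h^-_{-t}=-h^-_t$, so $R$ has the law of
$\sum_{i<j}\kappa_{ij}\omega_i\omega_j$ with independent uniform signs $\omega_i$. By
\eqref{eq:shift}, $\sum_{i<j}\kappa_{ij}^2=o(1)$ uniformly in the conditioning. Fact
\ref{fact}(c) gives $\E e^{y'R}\to1$ for every fixed $y'$. H\"older's inequality with
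exponents $y$ and $y'=y/(y-1)$ now bounds \eqref{eq:second}.
\end{proof}

\subsection{Exact Recovery Lower Bound Proof}
\begin{proof}[Proof of Theorem \ref{thm:rec}(a)]
We use the walk with step law $\mu_1$. Put $\lambda=\lambda_*$ and $\eps=(1-\eta)\eps_R$,
and fix $a\in\cA$. We construct noise that makes $v_i=a$ hard to tell from $v_i=-a$.

\emph{Step 1: The noise.} For $x\in\Gamma$, let
\[
\psi(x)=\sqrt\eps\,\phi_\lambda(x)\left(1-\frac{|2ax|}{\sigma}\right)_+,\qquad
h(2ax)=\psi(x)^2~,
\]
and let $h$ vanish off $2a\Gamma$. Equations \eqref{eq:energy} and \eqref{eq:epsR} and
Lemma \ref{lem:green} give, both for $r=1$ and for $r\ge2$,
\[
\eps\|\phi_\lambda\|^2\le1-\eta+o(1),\qquad\eps\,\cE(\phi_\lambda)\sim(1-\eta)\lambda~.
\]
So $h$ is supported in $[-\sigma,\sigma]$, has mass $w\le1-\eta+o(1)$, and satisfies
$h(0)=\eps\ge1-q$. Lemma \ref{lem:noise} provides the noise.

The cutoff in $\psi$ is bounded by $1$ and is $(C/\sigma)$-Lipschitz. Hence
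$\sqrt{\cE(\psi)}\le\sqrt{\eps\cE(\phi_\lambda)}+C/\sigma$. Moreover
$\sigma^{-2}=\theta^2\lambda/(p\log n)=o(\lambda)$. For $b\in\cA_0$, the Hellinger affinity
of $\nu_{ab}$ and $\nu_{-ab}$ is
\[
\rho_b:=\int\sqrt{d\nu_{ab}\,d\nu_{-ab}}
=w-\tfrac12\|\nabla_b\psi\|^2+(1-w)e^{-a^2b^2/(2\tau^2)}~.
\]
Therefore $\rho_0=1$ and
\begin{align}\label{eq:aff}
\sum_{b\in\cA}\mu_1(b)(1-\rho_b)=\cE(\psi)+O(\sigma^{-2})\le(1-\eta+o(1))\frac{\log n}K~.
\end{align}

\emph{Step 2: Flipping one coordinate.} W.h.p.\ each $b\in\cA$ occurs $(1+o(1))K\mu_1(b)$
times in $v$. Fix such a $v$, and a set $H$ of $\lceil n^{1-\eta/4}\rceil$ indices with
$v_i=a$. For $i\in H$ and $j\ne i$, let $\ell_{ij}$ be the log-likelihood ratio of
$\nu_{-av_j}$ against $\nu_{av_j}$ at $Z_{ij}$, allowing the value $-\infty$. Put
\[
\Lambda_i=\sum_{j\notin H}\ell_{ij},\qquad\Lambda_i'=\sum_{j\in H\setminus\{i\}}\ell_{ij}~.
\]
Flipping the sign of $v_i$ changes neither the prior probability nor the law of the
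diagonal. It therefore multiplies the posterior probability by $e^{\Lambda_i+\Lambda_i'}$.

Let $\widetilde\PP$ be the measure under which the entries $Z_{ij}$, $j\notin H$, are
independent with laws $\rho_{v_j}^{-1}\sqrt{d\nu_{av_j}\,d\nu_{-av_j}}$. These laws are
symmetric and $\ell_{ij}$ is an odd function of $Z_{ij}$, so $\Lambda_i$ is symmetric under
$\widetilde\PP$. The inequality $\sqrt{xy}\log^2(x/y)\le4(\sqrt x-\sqrt y)^2$ and
\eqref{eq:aff} bound its variance by
\[
\sum_{j\notin H}\frac{8(1-\rho_{v_j})}{\rho_{v_j}}\le9\log n~.
\]
By Chebyshev's inequality and symmetry,
$\widetilde\PP(0\le\Lambda_i\le6\sqrt{\log n})\ge3/8$. Changing measure and using
\eqref{eq:aff} again, we get for large $n$
\[
\PP(\Lambda_i\ge0\mid v)=\Bigl(\prod_{j\notin H}\rho_{v_j}\Bigr)\,
\widetilde\E\bigl[e^{-\Lambda_i/2}\one_{\{\Lambda_i\ge0\}}\bigr]
\ge\tfrac38\,n^{-1+\eta-o(1)}e^{-3\sqrt{\log n}}\ge n^{-1+\eta/2}~.
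\]

\emph{Step 3: Many flips.} Given $v$, the variables $\Lambda_i$, $i\in H$, are independent.
So w.h.p.\ at least $n^{\eta/4}/2$ of them are nonnegative. They are also independent of the
family $(\Lambda_i')_{i\in H}$. We have $\E e^{\Lambda_i'}\le1$, and
$\E e^{\Lambda_i'/2}=\rho_a^{|H|-1}\to1$ because $|H|\lambda\to0$. Hence
$\E(e^{\Lambda_i'/2}-1)^2\to0$. By Markov's inequality, w.h.p.\ at least half of the indices
with $\Lambda_i\ge0$ also have $\Lambda_i'\ge-1$.

\emph{Conclusion.} W.h.p.\ there are at least $n^{\eta/4}/4$ vectors whose posterior
probability is at least $1/e$ times that of $v$. On this event the posterior probability of
$v$ is at most $x_n:=4e\,n^{-\eta/4}$. For any estimator, conditioning on $X$ shows that
the event ``$v\in\{\widehat v,-\widehat v\}$ and $v$ has posterior probability at most
$x_n$'' has probability at most $2x_n$. Thus $\PP(\widehat v\in\{v,-v\})\to0$.
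\end{proof}

\section{Green's Function Search}\label{sec:alg}
Identical Search scores an entry by the indicator that it equals a signal value. We replace
this indicator by a Green's function. By \eqref{eq:green}, the contributions of all other
noise values then cancel on average, up to an error controlled by $\lambda$.

\subsection{Distinguishability}
Here $G=G_{1/n}$ and $B=B_{1/n}$ belong to the walk with step law $\mu_2$. Let $x_0$ be a
heaviest atom of $\nu$, let $\alpha=\nu(x_0)\ge1-q$, and put $F(t)=\E G(t+N_{12}-x_0)$. The
test depends on the null law through the three numbers $x_0$, $\alpha$, and $F(0)$.

\begin{algorithm}[H]
\caption{Distinguishability by Green's Function Search}\label{alg:dist}
\begin{enumerate}[nosep]
\item Compute $\mathcal T=\sum_{i<j}\bigl(G(Z_{ij}-x_0)-F(0)\bigr)$.
\item Return $\PP$ if $|\mathcal T|>t_n:=(n^2\alpha)^{3/4}B^{1/4}$, and $\QQ$ otherwise.
\end{enumerate}
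\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:dist}(b)]
The hypothesis gives $B\ll n^2\alpha$, and so $\sqrt{n^2\alpha B}\ll t_n\ll n^2\alpha$. No
atom of $\nu$ has mass above $\alpha$. Hence, for every $t$,
\begin{align}\label{eq:var}
\E G(t+N_{12}-x_0)^2\le\alpha B~.
\end{align}

\emph{Type I Error.} Under $\QQ$, the statistic has mean zero and variance at most
$n^2\alpha B\ll t_n^2$.

\emph{Type II Error.} Under $\PP$ and given $v$, the same variance bound holds, and the mean
is
\[
S(v)=\sum_{i<j}\bigl(F(v_iv_j)-F(0)\bigr)~.
\]
It suffices to show that $|S(v)|>2t_n$ w.h.p. By \eqref{eq:green} and \eqref{eq:var},
\[
\E S(v)=\binom n2\,\E(PG-G)(N_{12}-x_0)=\binom n2\left(\frac{F(0)}n-\alpha\right)
\sim-\binom n2\alpha~.
\]
Let $n_a$ count the coordinates equal to $a$. Let $y\in\R^{k-1}$ list the values
$(n_a-\E n_a)/\sqrt n$ for all but one $a\in\cA_0$. Then $y$ has bounded second moments and
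converges in law to a nondegenerate Gaussian. The quantity $S(v)$ is a polynomial of degree
at most two in $y$. If $\kappa_n$ is the largest absolute value of its coefficients, then
$\kappa_n\ge c|\E S(v)|\gg t_n$.

Every subsequence has a further subsequence along which the coefficients of $S/\kappa_n$
converge. Along it, $S(v)/\kappa_n$ converges in law to a nonzero polynomial of a
nondegenerate Gaussian, which is almost surely nonzero. Hence $\PP(|S(v)|\le2t_n)\to0$.
\end{proof}

\subsection{Recovery}
From now on the walk has step law $\mu_1$. Set
\[
\eps=(1+\eta)\eps_R,\qquad\delta=\frac\eta4,\qquad L=\left\lceil\frac8\eta\right\rceil,\qquad
\lambda=\begin{cases}\lambda_*&r=1,\\ \lambda_*/\log n&r\ge2,\end{cases}\qquad
\Phi=\delta+\phi_\lambda~.
\]
In both cases $g_\lambda\sim g_{\lambda_*}$. Since $(1+\eta)/(1+\delta)\ge1+3\eta/5$,
equation \eqref{eq:epsR} gives, for large $n$,
\begin{align}\label{eq:margin}
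\frac{\eps}{(1+\delta)g_\lambda}-\lambda\ge\left(1+\frac\eta2\right)\lambda_*~.
\end{align}
For $x\in\R$, distinct $a,a'\in\cA_0$, and $b\in\cA$, define the \emph{score}
\[
f_{x,a,a',b}(z)=\Phi\left(\frac{z-x-a'b}{a-a'}\right)\Big/\,
\Phi\left(\frac{z-x-ab}{a-a'}\right)~.
\]
It stands in for the unknown likelihood ratio of $v_i=a'$ against $v_i=a$, at an entry
$Z_{ij}$ with $v_j=b$. For a finite set $\mathcal X\subset\R$, let $\cF(\mathcal X)$ consist
of the constant $1$ and all scores with $x\in\mathcal X$. These functions take values in
$[1/C,C]$. Since $\Phi$ is even, $1/f_{x,a,a',b}=f_{x,a',a,b}$, so the family is closed under
reciprocals.

The algorithm first finds the partition of $[n]$ into the \emph{classes} $\{i:v_i=a\}$, and
only then assigns values to them. In Steps 2--4, the letters $a,a',b$ are merely names for
the $k$ clusters.

\begin{algorithm}[H]
\caption{Exact Recovery by Green's Function Search}\label{alg:rec}
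Split $[n]$ into $L$ fixed sets whose sizes differ by at most one. For each of these sets
$U$, put $T=[n]\setminus U$ and perform one round of Steps 1--4.
\begin{enumerate}[itemsep=2pt]
\item \textbf{Scores.} Let $\widehat x$ be a most frequent value of $Z_{ij}$ over $i<j$ in
$U$. Put $\mathcal X=\{0\}\cup(\widehat x-\cS)$ and $\cF=\cF(\mathcal X)$.
\item \textbf{Clustering.} For $f\in\cF$, let $M^f$ be the $T\times T$ matrix with
off-diagonal entries $f(Z_{ij})-1$ and zero diagonal. Place best rank-$k$ approximations of
these matrices side by side, and call the rows $y_i$. Choose $k$ rows as centers so as to
minimize the total squared distance from the rows to their nearest centers. Let $(C_a)$ be
the resulting clusters.
\item \textbf{Calibration.} Put
$\widehat F_f(a,b)=1+\one_{C_a}^TM^f\one_{C_b}/(|C_a||C_b|)$. Let $J_b$ be the first
$\min\{|C_b|,\lceil K\rceil\}$ elements of $C_b$.
\item \textbf{Voting.} For each pair of clusters $a,a'$, taken in a fixed order, and each
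$b$, choose $f_b\in\cF$ minimizing $\widehat F_f(a,b)\widehat F_{1/f}(a',b)$. For $i\in U$,
compute
\[
R_i=\prod_b\prod_{j\in J_b}f_b(Z_{ij})
\left(\frac{\widehat F_{1/f_b}(a',b)}{\widehat F_{f_b}(a,b)}\right)^{1/2}.
\]
Cluster $a$ wins if $R_i<1$, and $a'$ wins otherwise. Assign $i$ to the cluster that wins all
its comparisons, or arbitrarily if there is none.
\item \textbf{Merging.} Each round has produced a partition of $[n]$. Match its parts with
those of the first round by largest overlap. Give each $i$ the part it received in the round
with $i\in U$.
\item \textbf{Labeling.} Each bijection from the parts to $\cA_0$ defines a vector
$\widehat v$. For every pair of parts, equal or not, form the empirical distribution
function of the off-diagonal residuals $Z_{ij}-\widehat v_i\widehat v_j$ in that block.
Output the $\widehat v$ that minimizes the largest sup-norm distance between two of these
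functions.
\end{enumerate}
\end{algorithm}

\subsubsection{Control of the Scores}
Write $F_f(t)=\E f(t+N_{12})$, and let $\alpha_*=\max_x\nu(x)$. For distinct $a,a'\in\cA_0$
and $b\in\cA_0$, define
\[
\beta_b(a,a')=-\frac12\log\min_{f\in\cF}F_f(ab)F_{1/f}(a'b),\qquad
\gamma_{aa'}=\max_{f\in\cF,\;b\in\cA_0}|F_f(ab)-F_f(a'b)|~,
\]
and put $\gamma_{aa}=0$. Since $1\in\cF$, we have $\beta_b(a,a')\ge0$.

\begin{lemma}\label{lem:scores}
Suppose $\nu(0)\ge\eps$. For every $v$, w.h.p.\ over the noise in $U\times U$, there is a
number $\beta\ge(1+\eta/2)\lambda_*$ such that the family $\cF$ from Step 1 satisfies:
\begin{enumerate}[label=(\roman*)]
\item $\E(f(t+N_{12})-1)^2\le C\beta$ for all $f\in\cF$ and $t\in\R$;
\item $\sum_{b\in\cA}\mu_1(b)\beta_b(a,a')\ge\beta$ for all $a\ne a'$;
\item $\gamma_{aa'}\ge c\beta$ for all $a\ne a'$.
\end{enumerate}
Here expectations are taken over a fresh noise variable, with $\cF$ fixed.
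\end{lemma}

\begin{proof}
Since $n\eps\to\infty$, Fact \ref{fact}(a) shows that w.h.p.\ the frequency of every value
$x$ among the $N_{ij}$, $i<j$ in $U$, is within $\eps/(4|\cS|^2)$ of $\nu(x)$. Some noise
value then has frequency at least $\alpha_*/2$. Because $Z_{ij}-N_{ij}\in\cS$, the mode
$\widehat x$ has frequency at least $\alpha_*/(2|\cS|)$ among the $Z_{ij}$. In turn, some
point of $\widehat x-\cS$ has frequency at least $\alpha_*/(2|\cS|^2)$ among the $N_{ij}$,
and hence mass at least $\alpha_*/(4|\cS|^2)$.

Let $x_0$ be a heaviest point of $\mathcal X$. Then
$\alpha:=\nu(x_0)\ge\max\{\eps,c\alpha_*\}$. Set
\[
\beta=\frac{\alpha}{(1+\delta)g_\lambda}-\lambda~.
\]
By \eqref{eq:margin}, $\beta\ge(1+\eta/2)\lambda_*\ge\lambda$. In particular
$\alpha_*/g_\lambda\le C(\beta+\lambda)\le C\beta$.

(i) We have $|f_{x,a,a',b}(z)-1|\le\delta^{-1}|\nabla_b\phi_\lambda(y)|$ with
$y=(z-x-ab)/(a-a')$. The map $z\mapsto y$ is injective. So by \eqref{eq:energy} the
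expectation is at most
\[
\delta^{-2}\alpha_*\|\nabla_b\phi_\lambda\|^2\le C\alpha_*\cE(\phi_\lambda)
\le C\alpha_*/g_\lambda\le C\beta~.
\]

(ii) By \eqref{eq:green}, $\Phi-P\Phi=\one_{\{0\}}/g_\lambda-\lambda\phi_\lambda$. Since
$\Phi(0)=1+\delta$ and $\phi_\lambda\le\Phi$, for every real $y$ we have
\begin{align}\label{eq:DV}
1-\frac{P\Phi(y)}{\Phi(y)}\ge\frac{\one_{\{y=0\}}}{(1+\delta)g_\lambda}-\lambda~.
\end{align}
Let $Y=(N_{12}-x_0)/(a-a')$, which vanishes with probability $\alpha$. For
$f=f_{x_0,a,a',b}$,
\[
F_f(ab)=\E\frac{\Phi(Y+b)}{\Phi(Y)},\qquad F_{1/f}(a'b)=\E\frac{\Phi(Y-b)}{\Phi(Y)}~.
\]
Apply $-\frac12\log(xy)\ge1-\frac{x+y}2$ and average over $b$. By the symmetry of $\mu_1$ and
\eqref{eq:DV},
\[
\sum_{b\in\cA}\mu_1(b)\beta_b(a,a')\ge1-\E\frac{P\Phi(Y)}{\Phi(Y)}\ge\beta~.
\]

(iii) By (ii), some $b$ and $f$ satisfy $F_f(ab)F_{1/f}(a'b)\le e^{-2\beta}$. Jensen's
inequality gives $F_{1/f}(a'b)\ge1/F_f(a'b)$. Thus
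$2\beta\le\log F_f(a'b)-\log F_f(ab)\le C\gamma_{aa'}$.
\end{proof}

\subsubsection{Exact Recovery Proof}
\begin{proof}[Proof of Theorem \ref{thm:rec}(b)]
W.h.p., in each of the $L$ rounds, every $b\in\cA$ occurs $(1-1/L+o(1))K\mu_1(b)$ times in
$T$, and every class has at least $cK$ elements in $T$. Condition on such a $v$. Fix a round,
and condition also on the entries in $U\times U$ and on the conclusion of Lemma
\ref{lem:scores}. Put $D=\sqrt{n\beta}$. Since $K\beta\ge\log n$,
\begin{align}\label{eq:D}
D\ge\sqrt{\log n},\qquad \frac{D}{K\beta}=\frac1{\sqrt{pK\beta}}\le\frac1{\sqrt{p\log n}}\to0~.
\end{align}

\emph{Clustering.} The matrix $\overline M^f=(F_f(v_iv_j)-1)_{i,j\in T}$ has rank at most
$k$, and differs from $\E M^f$ by a bounded diagonal matrix. The family $\cF$ has bounded
size. By Lemma \ref{lem:scores}(i) and Fact \ref{fact}(b), w.h.p.
\begin{align}\label{eq:op}
\|M^f-\overline M^f\|\le CD\qquad\text{for all }f\in\cF~.
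\end{align}
Condition on the entries in $T\times T$ and assume \eqref{eq:op}. A best rank-$k$
approximation of $M^f$ differs from $\overline M^f$ by a matrix of rank at most $2k$ and
operator norm at most $2CD$. Let $\overline y_a$ be the common row of class $a$ in the
matrices $\overline M^f$ placed side by side. Then
\[
\sum_{i\in T}\|y_i-\overline y_{v_i}\|^2\le CD^2,\qquad
\|\overline y_a-\overline y_{a'}\|^2\ge cK\gamma_{aa'}^2\gg\frac{D^2}K\quad(a\ne a')~,
\]
where the last relation uses Lemma \ref{lem:scores}(iii) and \eqref{eq:D}.

One possible choice of centers takes, in each class $a$, the row closest to $\overline y_a$.
Its cost is at most $4\sum_i\|y_i-\overline y_{v_i}\|^2$. Hence the center $\widetilde y_i$
that the algorithm assigns to $i$ satisfies
$\sum_i\|\widetilde y_i-\overline y_{v_i}\|^2\le CD^2$. Each $\overline y_a$ is therefore
within $CD/\sqrt K$ of some center. This is much less than the distances between the
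$\overline y_a$, so it matches the $k$ classes bijectively with the $k$ centers. For the
analysis, we name each cluster after its class.

For $a\ne a'$, let $e_{aa'}$ count the $i\in C_{a'}$ with $v_i=a$. Each such $i$ has
$\|\widetilde y_i-\overline y_{v_i}\|^2\ge cK\gamma_{aa'}^2$. Since $K\gamma_{aa'}\gg D$,
\begin{align}\label{eq:errors}
e_{aa'}\le\frac{CD^2}{K\gamma_{aa'}^2}=o(K),\qquad
\sum_{a\ne a'}e_{aa'}\gamma_{aa'}\le D~.
\end{align}

\emph{Calibration.} Every cluster has at least $cK$ elements. By \eqref{eq:op},
$\widehat F_f(a,b)$ is within $CD/K$ of the average of $F_f(v_iv_j)$ over $C_a\times C_b$.
Also $|F_f(v_iv_j)-F_f(ab)|\le\gamma_{v_ia}+\gamma_{v_jb}$. With \eqref{eq:errors}, this gives
\begin{align}\label{eq:calib}
|\widehat F_f(a,b)-F_f(ab)|\le CD/K\qquad\text{for all }f,a,b~.
\end{align}

\emph{Voting.} The entries in $U\times T$ are independent of everything conditioned on so
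far. All values of $F_f$ and $\widehat F_f$ lie in $[1/C,C]$. So for $j\in J_b$,
\eqref{eq:calib} gives
\[
F_f(av_j)\le\widehat F_f(a,b)\exp\bigl(C\gamma_{v_jb}+CD/K\bigr)~.
\]
There are at most $CK$ indices $j$ in all. By \eqref{eq:errors}, these exponents sum to at
most $CD$. If $v_i=a$, we conclude that
\[
\E R_i\le e^{CD}\prod_b\bigl(\widehat F_{f_b}(a,b)\widehat F_{1/f_b}(a',b)\bigr)^{|J_b|/2}
\le\exp\Bigl(CD-\sum_b|J_b|\beta_b(a,a')\Bigr)~.
\]
The second inequality uses the choice of $f_b$ and \eqref{eq:calib}. If $v_i=a'$, the same
computation with $1/f_b$ gives the same bound on $\E R_i^{-1}$.

For $b\in\cA$ we have $|J_b|\ge(1-1/L-o(1))K\mu_1(b)$, and every $\beta_b(a,a')$ is
nonnegative. By Lemma \ref{lem:scores}(ii) and \eqref{eq:D}, the bound is at most
\[
\exp\bigl(-(1-1/L-o(1))K\beta\bigr)\le n^{-1-\eta/4}
\]
for large $n$, since $(1-\eta/8)(1+\eta/2)>1+\eta/4$. By Markov's inequality and a union
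bound, w.h.p.\ the true class of every $i\in U$ wins all its comparisons.

\emph{Merging.} W.h.p.\ each round misplaces only $o(K)$ indices, none of them in $U$. Every
class has at least $cK$ elements, so Step 5 returns exactly the partition into classes.

\emph{Labeling.} Each block of this partition contains at least $cK^2$ independent noise
entries, and $K\eps\to\infty$. By Fact \ref{fact}(a), w.h.p.\ the empirical distribution
function of the noise in every block is within $\eps/8$ of that of $\nu$.

A candidate labeling is a permutation $\varpi$ of $\cA_0$. Its residuals in block $(a,b)$ are
the noise entries shifted by $ab-\varpi(a)\varpi(b)$. Since $\nu$ has an atom of mass at least
$\eps$, the distribution functions of any two distinct shifts of $\nu$ are at sup-norm
distance at least $\eps$. So the criterion in Step 6 is at most $\eps/4$ if all the shifts
agree, and at least $3\eps/4$ otherwise. The identity is a candidate, so the selected $\varpi$
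satisfies $ab-\varpi(a)\varpi(b)=t$ for some $t$ and all $a,b$. Summing over the symmetric set
$\cA_0\times\cA_0$ gives $t=0$. Thus $\widehat v\widehat v^T=vv^T$, and $\widehat v=\pm v$.

\emph{Runtime.} Truncate the series for $G_\lambda$ after $n^2$ terms. The result is an even
function supported on $O(n^{2r})$ points, and can be tabulated in polynomial time. Since
$\lambda\ge1/n$, the uniform error is at most $ne^{-n/2}$. This changes the bounds of Lemma
\ref{lem:scores} by $o(1/n)$, which does not affect the argument above. The remaining steps
are low-rank approximations, a search over at most $n^k$ choices of centers, and a search over
$k!$ labelings.
\end{proof}

\appendix
\section{Appendix}

\subsection{Green's Function Proof}\label{app:green}
\begin{proof}[Proof of Lemma \ref{lem:green}]
Identify $\Gamma$ with $\Z^d$ and let $\widehat\mu(\xi)=\sum_t\mu(t)\cos\langle\xi,t\rangle$.
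The Fourier transform of $G_\lambda$ is $(\lambda+1-\widehat\mu)^{-1}>0$. Hence
$G_\lambda(x)\le g_\lambda$, and
\[
g_\lambda=\int_{[-\pi,\pi]^d}\frac{(2\pi)^{-d}\,d\xi}{\lambda+1-\widehat\mu(\xi)},\qquad
B_\lambda=\int_{[-\pi,\pi]^d}\frac{(2\pi)^{-d}\,d\xi}{(\lambda+1-\widehat\mu(\xi))^2}~.
\]
The support of $\mu$ generates $\Z^d$, so $\Sigma$ is positive definite and $1-\widehat\mu$
vanishes in this cube only at $0$. Near $0$ it equals
$\frac12\xi^T\Sigma\xi+O(\|\xi\|^4)$. Thus $1-\widehat\mu(\xi)\asymp\|\xi\|^2$. Polar
coordinates give the order of $B_\lambda$, and show that $g_\lambda\uparrow g_0<\infty$ for
$d\ge3$.

For $d\le2$, both integrals diverge as $\lambda\to0$, while the contribution from outside any
fixed neighborhood of $0$ stays bounded. We may therefore replace $1-\widehat\mu$ by its
quadratic part. For $d=1$ this gives $g_\lambda\sim(2\Sigma\lambda)^{-1/2}$ and
$B_\lambda\sim g_\lambda/(2\lambda)$. For $d=2$ it gives
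$g_\lambda\sim\log(1/\lambda)/(2\pi\sqrt{\det\Sigma})$. The limits of
$\lambda B_\lambda/g_\lambda$ follow.
\end{proof}

\subsection{Concentration Inequalities}
\begin{fact}\label{fact}
The following bounds hold.
\begin{enumerate}[label=(\alph*)]
\item \citep{Massart} The empirical distribution function of $m$ i.i.d.\ real variables is
within $x$ of the true one in sup norm, except with probability at most $2e^{-2mx^2}$.
\item \citep[Corollary 3.12 and Remark 3.13]{BvH} Let $M$ be a symmetric $n\times n$ matrix
whose entries on and above the diagonal are independent, centered, bounded by $C_1$, and of
variance at most $V$. Then $\|M\|\le C(\sqrt{nV}+C_1\sqrt{\log n})$ with probability at least
$1-1/n$, for an absolute constant $C$.
\item \citep[Hanson--Wright; see][]{RV} Let $\omega_i$ be independent uniform signs, and let
$\kappa^2=\sum_{i<j}\kappa_{ij}^2$. Then, for an absolute constant $c$ and all $x>0$,
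\[
\PP\Bigl(\Bigl|\sum_{i<j}\kappa_{ij}\omega_i\omega_j\Bigr|>x\Bigr)
\le2\exp\bigl(-c\min\{x^2/\kappa^2,\,x/\kappa\}\bigr)~.
\]
\end{enumerate}
\end{fact}

\end{document}
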